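# An Elementary Proof of the Gaussian Approximation for the Maximal Deviation of a Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

For a positive Lipschitz density on $[0,1]$, we give a short, self-contained proof of the theorem of Muminov and Soatov that approximates the maximal centred deviation of the cubic spline estimator by the maximum of a Gaussian process. The proof couples one Poisson variable with one normal variable in each cell and needs no strong approximation of the empirical process. For mesh $n^{-\delta}$, the rate $n^{-\gamma}$ carries over to the uncentred deviation if $\gamma<(3\delta-1)/2$. This restriction is automatic for $\delta\ge1/2$, and an example shows that it cannot simply be dropped for $1/3<\delta<2/5$. We also find all zeros of the variance of the derivative of the Gaussian process.

## Keywords

Spline Estimator, Maximal Deviation, Gaussian Process, Poissonization, Quantile Coupling

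## 1. Introduction

This note concerns the results of Muminov and Soatov [1], whose notation we keep. Let $X_1,\dots,X_n$ be independent observations with density $f$ on $[0,1]$. We assume throughout that

$$f \text{ is Lipschitz on } [0,1],\qquad \min f>0. \tag{A}$$

The paper [1] refers for its hypotheses to the note [2], which we have not been able to consult. The argument in [1] divides by $\sqrt f$ and uses the modulus of continuity of $f'$. Condition (A) covers every positive density of class $C^1$.

Let $N\ge2$, $h=1/N$, $x_k=kh$ and $T_k=[x_{k-1},x_k]$. For $a\in\mathbb R^N$, denote by $s_a$ the cubic spline of class $C^2$ with knots $x_k$ such that

$$s_a(0)=0,\qquad s_a(x_k)-s_a(x_{k-1})=ha_k,\qquad s_a'(0)=a_1,\qquad s_a'(1)=a_N .$$

By linearity, $s_a'(x)=\sum_k w_k(x)a_k$ for certain functions $w_k$. Let $\nu_k$ be the number of observations in $T_k$. The spline $S_n$ of [1], which interpolates the empirical distribution function, is $s_a$ with $a_k=\nu_k/(nh)$. Its kernel is $W_N(x,y)=w_k(x)$ for $y\in T_k$. Put $\sigma_N^2(x)=\sum_k w_k^2(x)$ and

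$$\xi_n=\sqrt{nh}\,\max_{0\le x\le1}\frac{|S_n'(x)-f(x)|}{\sigma_N(x)\sqrt{f(x)}},\qquad 
\xi_n^*(x)=\sqrt{nh}\,\frac{S_n'(x)-ES_n'(x)}{\sigma_N(x)\sqrt{f(x)}} .$$

With $\omega_n$ a Wiener process, the approximating process is

$$\eta_n(x)=\frac1{\sigma_N(x)\sqrt h}\int_0^1W_N(x,y)\,d\omega_n(y)=\frac1{\sigma_N(x)}\sum_{k=1}^N w_k(x)Z_k ,$$

where $Z_1,\dots,Z_N$ are independent standard normal variables.

Let $l_n=\sqrt{2\log N}\,(1+g_n)$ with $g_n\to0$. We write $G_n$, $Q_n$ and $Q_n^{(1)}$ for the distribution functions, in the form $P(\,\cdot<x)$, of

$$l_n\xi_n-l_n^2,\qquad l_n\max|\xi_n^*|-l_n^2,\qquad l_n\max|\eta_n|-l_n^2 .$$

We call $G$ *$\varepsilon$-close* to $Q$ if

$$Q(x-\varepsilon)-\varepsilon<G(x)\le Q(x+\varepsilon)+\varepsilon\quad\text{for all }x. \tag{1}$$

The main result of [1], its Theorem 2, states that $Q_n$ is $Cn^{-\gamma}$-close to $Q_n^{(1)}$ when $h=n^{-\delta}$, $0<\delta<1$, and

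$$n^{-\gamma}\ge(\log n)^{3/2}\max\{n^{-(1-\delta)/2},\,n^{-\delta/2}\}. \tag{2}$$

For large $n$, condition (2) says that $\gamma<\frac12\min\{\delta,1-\delta\}$.

In [1] this result is derived, by the method of [3], from the main theorem of [2], which links $\xi_n^*$ to $\eta_n$ through intermediate processes. The usual route to such results combines the scheme of Bickel and Rosenblatt [4] with the Komlós–Major–Tusnády theorem [5]; see [6]. Closely related bounds are given in [7, Proposition 1] for projection estimators, and in [8] for histograms, the latter by a dyadic construction with a generalized Tusnády lemma.

Our proof needs none of this, because $S_n'$ is a local linear function of the $N$ cell counts. After Poissonization the counts are independent, so each can be coupled separately with a normal variable. The ingredients have earlier sources:

- Poissonization was applied to maximal deviations in [9], and was combined with quantile coupling of cell counts in [10] and [11].
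- Lemma 1 is an inequality of Tusnády's type. We prove it by differentiating in the parameter, a device of Alfers and Dinges [12] and of Zubkov and Serov [13]; see [14] for sharper Poisson bounds. We choose cruder comparison functions, for which the verification reduces to completing two squares.
- The geometric decay in Lemma 2 is classical; see [15].

No result of these papers is used below.

In Section 2, two lemmas and Theorem 1 give Theorem 2 of [1] under (A), for all $\delta$ and $\gamma$ allowed by (2). Theorem 3 treats the bias, and Theorem 4 sharpens the statements of [1] on the derivatives of $\eta_n$.

One statement of [1] needs a correction. Its Theorem 3 asserts that $G_n$ is $Cn^{-\gamma}$-close to $Q_n$ whenever (2) holds and $\delta>1/3$. The proof given there yields the error $Cl_n\sqrt{nh^3}$, and so requires $\gamma<(3\delta-1)/2$. We prove the theorem with this condition, which follows from (2) when $\delta\ge1/2$. Theorem 5 shows that, for $1/3<\delta<2/5$, the unrestricted assertion is false for some positive $C^1$ density. For $\delta<1/2$ we do not decide the exponents $(3\delta-1)/2\le\gamma\le3\delta-1$ that satisfy (2).

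## 2. Statement and Proof of the Main Results

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $k$ or $x$, and $L=\log n$. Let $\Phi$ be the standard normal distribution function. Let $P_\lambda(k)=\sum_{i=0}^ke^{-\lambda}\lambda^i/i!$, with $P_\lambda(-1)=0$.

**Lemma 1.** *Let $\Pi$ be Poisson with mean $\lambda>0$, and let $U$ be uniform on $(0,1)$ and independent of $\Pi$. Define $Z$ by*

$$\Phi(Z)=(1-U)P_\lambda(\Pi-1)+UP_\lambda(\Pi).$$

*Then $Z$ is standard normal and*

$$-\tfrac32\le\Pi-\lambda-\sqrt\lambda\,Z\le\tfrac12+\tfrac14Z^2 .$$

**Proof.** The variable $\Phi(Z)$ is uniform on $(0,1)$, so $Z$ is standard normal. We claim that for every integer $k\ge0$

$$\Phi\Big(2\sqrt{k+\tfrac12}-2\sqrt\lambda\Big)\le P_\lambda(k)\le\Phi\Big(\frac{k+\frac32-\lambda}{\sqrt\lambda}\Big). \tag{3}$$

Fix $k$, let $\psi(\lambda)$ be either argument of $\Phi$ in (3), and put $H(\lambda)=P_\lambda(k)-\Phi(\psi(\lambda))$. We have $\psi'<0$ and $\partial_\lambda P_\lambda(k)=-e^{-\lambda}\lambda^k/k!$. Hence $H'$ has the sign of

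$$R(\lambda)=\log|\psi'|-\tfrac12\psi^2+\lambda-k\log\lambda+\log\big(k!/\sqrt{2\pi}\big).$$

For $\psi=2\sqrt\alpha-2\sqrt\lambda$ with $\alpha=k+\frac12$, we have $|\psi'|=\lambda^{-1/2}$ and

$$R'=-\big(1-\sqrt{\alpha/\lambda}\big)^2\le0 .$$

So $H'$ can change sign only from plus to minus. Since $H(0+)>0=H(\infty)$, we get $H\ge0$.

For $\psi=(\alpha-\lambda)/\sqrt\lambda$ with $\alpha=k+\frac32$, we have $|\psi'|=(\alpha+\lambda)/(2\lambda^{3/2})$ and

$$R'=\frac1{\alpha+\lambda}+\frac12\Big(1-\frac\alpha\lambda\Big)^2>0 .$$

So $H'$ can change sign only from minus to plus. Since $H(0+)=H(\infty)=0$, we get $H\le0$. This proves (3).

Now $P_\lambda(\Pi-1)\le\Phi(Z)\le P_\lambda(\Pi)$. The right half of (3) gives $\sqrt\lambda Z\le\Pi+\frac32-\lambda$. If $\Pi\ge1$, the left half gives $\sqrt{\Pi-1/2}\le\sqrt\lambda+Z/2$. Therefore $\Pi-\frac12\le(\sqrt\lambda+Z/2)^2$, and this last inequality is trivial for $\Pi=0$. ∎

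**Lemma 2.** *For $x\in T_j$,*

$$\sum_kw_k(x)=1,\qquad |w_k(x)|\le13\,(2/3)^{|k-j|},\qquad c\le\sigma_N(x)\le C .$$

**Proof.** Put $m_i=s_a'(x_i)$. On $T_j$, the derivative $s_a'$ is the quadratic with end values $m_{j-1},m_j$ and mean $a_j$:

$$s_a'(x_{j-1}+th)=(1-t)(1-3t)\,m_{j-1}+6t(1-t)\,a_j+t(3t-2)\,m_j,\qquad0\le t\le1. \tag{4}$$

Continuity of $s_a''$ and the boundary conditions give the diagonally dominant system

$$m_{i-1}+4m_i+m_{i+1}=3(a_i+a_{i+1})\quad(0<i<N),\qquad m_0=a_1,\quad m_N=a_N .$$

For $a=(1,\dots,1)$ we have $s_a(x)=x$, which is the first assertion.

Let $a$ be the $k$-th unit vector, so that $s_a'=w_k$, and put $\mu=\max_i(3/2)^{|i-k|}|m_i|$. If the maximum is attained at $i=0$ or $i=N$, then $\mu\le3/2$. Otherwise the equation at a maximizing index gives $4\mu\le3\mu+9/2$. Thus $\mu\le9/2$ in all cases. The three coefficients in (4) are at most $1$, $\frac32$ and $1$ in modulus, and the second assertion follows.

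This decay gives $\sigma_N\le C$, and also $1\le\sum_k|w_k|\le\sigma_N^{1/2}\sum_k|w_k|^{1/2}\le C\sigma_N^{1/2}$. ∎

Write $p_k=\int_{T_k}f=hf(y_k)$ with $y_k\in T_k$. By (A), both $f$ and $\sqrt f$ are Lipschitz. For $x\in T_j$ we have $|y_k-x|\le h(1+|k-j|)$. Lemma 2 therefore gives

$$\sum_k|w_k(x)|\,|g(y_k)-g(x)|\le Ch\qquad\text{for }g=f\text{ and }g=\sqrt f. \tag{5}$$

**Theorem 1.** *Let (A) hold and $2\le N\le n$. The sample and $Z_1,\dots,Z_N$ can be defined on one probability space so that, with probability at least $1-4/n$, we have $\max_k|Z_k|\le2\sqrt L$ and*

$$\max_{0\le x\le1}|\xi_n^*(x)-\eta_n(x)|\le Cr_n,\qquad r_n=\frac{\log n}{\sqrt{nh}}+\sqrt{h\log n}.$$

**Proof.** Extend the sample to an infinite sequence, and let $M$ be an independent Poisson variable with mean $n$. The counts $\Pi_k=\#\{i\le M:X_i\in T_k\}$ are independent Poisson variables with means $np_k$. Apply Lemma 1 to $M,\Pi_1,\dots,\Pi_N$, each time with a new independent uniform variable. This gives standard normal variables $Z_0,Z_1,\dots,Z_N$, of which $Z_1,\dots,Z_N$ are independent.

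Given $M$, the variable $D_k=|\nu_k-\Pi_k|$ is binomial with parameters $|M-n|$ and $p_k$. Hence

$$E(2^{D_k}\mid M)=(1+p_k)^{|M-n|}\le e^{p_k|M-n|}.$$

By Markov's inequality and the bound $P(|Z_k|>2\sqrt L)\le2n^{-2}$, the inequalities

$$D_k\log2\le p_k|M-n|+2L\quad(1\le k\le N),\qquad |Z_k|\le2\sqrt L\quad(0\le k\le N)$$

all hold outside an event of probability at most $(3N+2)n^{-2}\le4/n$.

When they hold, Lemma 1 gives $|M-n|\le C\sqrt{nL}$ and $|\Pi_k-np_k-\sqrt{np_k}Z_k|\le L+\frac32$. Since $p_k\le Ch$, the differences $\Delta_k=\nu_k-np_k-\sqrt{np_k}\,Z_k$ satisfy

$$|\Delta_k|\le C\big(L+h\sqrt{nL}\big)=C\sqrt{nh}\;r_n .$$

By the definitions of $\xi_n^*$ and $\eta_n$,

$$\sigma_N(x)\sqrt{f(x)}\,\big(\xi_n^*(x)-\eta_n(x)\big)=\sum_kw_k(x)\frac{\Delta_k}{\sqrt{nh}}+\sum_kw_k(x)\Big(\sqrt{f(y_k)}-\sqrt{f(x)}\Big)Z_k .$$

In modulus, the first sum is at most $Cr_n$ by Lemma 2, and the second is at most $Ch\sqrt L\le Cr_n$ by (5). Finally, $\sigma_N\sqrt f\ge c$. ∎

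**Theorem 2.** *Let (A) hold, and let $h\asymp n^{-\delta}$ with $0<\delta<1$. For large $n$, the function $Q_n$ is $Cl_nr_n$-close to $Q_n^{(1)}$. In particular, if $\gamma>0$ satisfies (2), then for large $n$ and all $x$*

$$Q_n^{(1)}(x-Cn^{-\gamma})-Cn^{-\gamma}<Q_n(x)\le Q_n^{(1)}(x+Cn^{-\gamma})+Cn^{-\gamma}.$$

**Proof.** By Theorem 1, the variables $l_n\max|\xi_n^*|$ and $l_n\max|\eta_n|$ differ by at most $\varepsilon=Cl_nr_n$ outside an event of probability at most $4/n<\varepsilon$. This gives (1). Under (2) we have $l_nr_n\le Cn^{-\gamma}$. ∎

This completes the proof of the main theorem. We turn to the bias, and put $\beta_n=\sqrt{nh^3}$.

**Theorem 3.** *Let (A) hold, and let $h\asymp n^{-\delta}$ with $1/3<\delta<1$. For large $n$, the function $G_n$ is $Cl_n\beta_n$-close to $Q_n$. It is therefore $Cn^{-\gamma}$-close to $Q_n$ if $0<\gamma<(3\delta-1)/2$. For $\delta\ge1/2$ this includes every $\gamma>0$ satisfying (2).*

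**Proof.** We have $\xi_n=\max|\xi_n^*+b_n|$, where

$$b_n(x)=\sqrt{nh}\,\frac{ES_n'(x)-f(x)}{\sigma_N(x)\sqrt{f(x)}},\qquad ES_n'(x)-f(x)=\sum_kw_k(x)\big(f(y_k)-f(x)\big).$$

By (5), $|b_n|\le C\beta_n$. Hence $\big|\xi_n-\max|\xi_n^*|\big|\le C\beta_n$ for every sample, which gives (1). It remains to note that $\beta_n\asymp n^{-(3\delta-1)/2}$, and that $3\delta-1\ge1-\delta$ for $\delta\ge1/2$. ∎

The same representation gives the properties of $\eta_n$ studied in Theorems 4 and 5 of [1].

**Theorem 4.** *The process $\eta_n$ has a continuous mean square derivative on $[0,1]$, and has no second mean square derivative at the knots $x_1,\dots,x_{N-1}$. The variance of $\eta_n'(x)$ vanishes at $x=h/3$ and $x=1-h/3$, and nowhere else.*

**Proof.** For a cubic $s$ on $T_1$,

$$s(h)-s(0)-hs'(0)=\int_0^h(h-x)s''(x)\,dx=\tfrac12h^2s''(h/3),$$

and a symmetric identity holds on $T_N$. So the functions $s_a''$ are exactly the continuous functions that are linear on each $T_j$ and vanish at $h/3$ and $1-h/3$. Their values at the interior knots are arbitrary.

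Put $w=(w_1,\dots,w_N)$ and $u=w/\sigma_N$. Mean square differentiation of $\eta_n$ amounts to differentiation of $u$, which is of class $C^1$. The vector $\sigma_Nu'$ is the component of $w'$ orthogonal to $w$. Likewise, at a knot, the jump of $\sigma_Nu''$ is the component of the jump of $w''$ orthogonal to $w$. The coordinates of $w$ sum to $1$, while those of $w'$ and of the jump of $w''$ sum to $0$. So either of these two vectors is parallel to $w$ only if it is zero.

Thus $\operatorname{Var}\eta_n'(x)=|u'(x)|^2$ vanishes if and only if $s_a''(x)=0$ for all $a$. Taking $s_a''=1$ at all interior knots shows that this happens only at $h/3$ and $1-h/3$. Taking $s_a''=1$ at $x_j$ and $s_a''=0$ at the other interior knots produces a corner of $s_a''$ at $x_j$. Hence $w''$ and $u''$ jump there. ∎

These are the two points found in [1]. Indeed, $\sigma=\sqrt3-2$ satisfies $(1-\sigma)^2=-6\sigma$ and $1+\sigma^2=-4\sigma$.

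The next example is not needed for any of the results above. It shows why Theorem 3 must restrict $\gamma$.

**Theorem 5.** *Let $1/3<\delta<2/5$ and $N=\lfloor n^\delta\rfloor$. There is a positive density $f\in C^1[0,1]$ such that, for every $\gamma>3\delta-1$ and every $C$, the function $G_n$ fails to be $Cn^{-\gamma}$-close to $Q_n$ for infinitely many $n$. Since $3\delta-1<\delta/2$, some of these $\gamma$ satisfy (2).*

**Proof.** Let $\varphi$ be the $1$-periodic function that equals on $[0,1]$ the difference of the quadratic B-splines of height $1$ on $[\frac18,\frac12]$ and $[\frac12,\frac78]$, with knots in $\frac18\mathbb Z$. It is of class $C^1$, has mean zero and range $[-1,1]$, and vanishes on $[-\frac18,\frac18]$.

Put $K_0=1$. Choose $n_1<n_2<\cdots$ successively so that $\log n_j\ge4^j$ and $N(n_j)$ is divisible by $8K_{j-1}$, where

$$K_j=N(n_j)\,\big\lceil\beta_{n_j}^{-1}\log^2n_j\big\rceil .$$

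Then

$$f(x)=1+\sum_{i\ge1}4^{-i}K_i^{-1}\varphi(K_ix)$$

is a positive density of class $C^1$. Fix $n=n_j$ with $j$ large, and note that $hK_j\asymp L^2/\beta_n$.

Let $f_j$ be the sum of $1$ and the terms with $i<j$. It is a $C^1$ quadratic spline with knots among the $x_k$, and it is constant on $T_1$ and $T_N$. So its primitive is one of the splines $s_a$. The remaining terms have mean zero on every $T_k$. Therefore $ES_n'=f_j$.

The terms with $i>j$ total at most one third of the amplitude of the $j$-th term. It follows that, in every subinterval of $[0,1]$ of length $1/K_j$, the function $b_n$ takes both a positive and a negative value of modulus at least

$$c\sqrt{nh}\;4^{-j}/K_j\ge c\beta_n^2L^{-3}.$$

We now work on the event of Theorem 1. Each $w_k$ is quadratic on each cell, so Lemma 2 gives $\sum_k|w_k'|\le Ch^{-1}$ and $\sum_k|w_k''|\le Ch^{-2}$. Hence $|\eta_n|\le C\sqrt L$, and $\eta_n'$ is Lipschitz with constant $Ch^{-2}\sqrt L$.

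By (4), $w(0)=w(2h/3)$ and $w(1)=w(1-2h/3)$. So $|\eta_n|$ attains its maximum at an interior point $x^*$, where $\eta_n'(x^*)=0$. Within distance $1/K_j$ of $x^*$, the value of $\eta_n$ differs from $\eta_n(x^*)$ by at most $C\sqrt L\,(hK_j)^{-2}\le C\beta_n^2L^{-7/2}$. Choosing there a point at which $b_n$ has the sign of $\eta_n(x^*)$ and the size found above, we obtain

$$\max|\eta_n+b_n|\ge\max|\eta_n|+c\beta_n^2L^{-3}.$$

Since $\delta<2/5$, we have $r_n=o(\beta_n^2L^{-3})$. By Theorem 1, $l_n\xi_n\ge l_n\max|\xi_n^*|+d$ on this event, where $d=c\,l_n\beta_n^2L^{-3}$. Consequently $G_n(x)\le Q_n(x-d)+4/n$ for all $x$.

Suppose that $G_n$ is $\varepsilon$-close to $Q_n$ with $\varepsilon=Cn^{-\gamma}$ and $\gamma>3\delta-1$. For large $j$ we have $\varepsilon<d/2$, so

$$Q_n(x-d/2)-Q_n(x-d)\le\varepsilon+4/n\quad\text{for all }x.$$

But $Q_n$ gives mass at least $1-4/n$ to $[-CL,CL]$. Covering this segment by intervals of length $d/2$ yields $1-4/n\le CL(\varepsilon+4/n)/d$. The right side tends to zero as $j\to\infty$, which is a contradiction. ∎

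The example affects only the rate. Under (A), with $h\asymp n^{-\delta}$ and $1/3<\delta<1$, Theorems 2 and 3 show that the Lévy distance between $G_n$ and $Q_n^{(1)}$ tends to zero. So if either of $l_n\xi_n-l_n^2$ and $l_n\max|\eta_n|-l_n^2$ converges in distribution, the other has the same limit, as concluded in [1]. For the maximum of the Gaussian process itself, see [16].
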